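\documentclass[oneside,english]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{claim*}{Claim}

\begin{document}

\title{Markovian Network Interdiction and\\ Random Walks on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Network Interdiction, Simple Random Walk, Unreactive Evader, Trees, Effective Conductance, NP Hard}

\maketitle

\begin{abstract}
In the Unreactive Markovian Evader problem (UME) a limited number of sensors must be placed so as to intercept Markov chains on their way to a target. Gutfraind and Ahmadizadeh proved NP-hardness for two specially designed evaders on a planar graph whose nodes are joined to one extra target node. We show that node interdiction on such networks stays NP-hard when the planar graph is an unweighted tree of maximum degree $3$ and there is one evader, the simple random walk from a uniformly random node. The input then consists of a tree and a budget, and nothing else. There is little room for improvement: maximum degree $2$ is solvable in polynomial time, and for this evader there is a fully polynomial approximation scheme on all trees. If edge weights and a non-uniform start are allowed, the tree can be a star.
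\end{abstract}

\section{Introduction}

An interdictor who knows how traffic tends to move through a network, but not the route it will take, has to decide where a few sensors will do the most good. The UME model \cite{GHP} describes each ``evader'' by a Markov chain that ends at a target node $t$ and ignores the sensors. We use its node version with perfect sensors. The task is to choose a set $Q$ of at most $B$ nodes other than $t$ so as to maximize the probability $J(Q)$ that the evader visits $Q$, his starting node included.

As an example, think of an intruder lost in a branching system of corridors with an exit at every junction. He starts anywhere and picks each move at random. The corridors contain no loops, he usually leaves after a few steps, and distant sensors hardly affect each other. One would expect dynamic programming to find the best placement.

Earlier results are consistent with that expectation. Gutfraind and Ahmadizadeh \cite{GA} joined the nodes of a planar graph to a new target node and used a four-coloring to design two evaders whose certain capture requires a vertex cover. They remarked that with one evader their method reaches only bipartite graphs, where vertex cover is easy. Johnson and Gutfraind \cite{JG} then proved NP-hardness for one evader, again by joining a vertex cover instance to a target. They also gave polynomial algorithms when the whole network is a path or a cycle and, for certain capture, a tree. Gionis, Terzi and Tsaparas \cite{GTT} used vertex cover to prove hardness of a related problem of opinion maximization. None of these reductions gives anything when the graph joined to the target is a tree.

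Let $T$ be a tree with $N$ nodes, and let $T+t$ be the network of \cite{GA} in which every node of $T$ is joined to $t$. Degrees are always counted in $T$. The \emph{random walker} starts at a uniformly random node of $T$ and moves to a uniformly random neighbor in $T+t$ until he reaches $t$. Let $\mathbf L$ be the Laplacian of $T$, let $\Gamma=(\mathbf I+\mathbf L)^{-1}$, and let $\Gamma_Q$ be the principal submatrix on $Q$. The objective is $J(Q)=C(Q)/N$, where
\begin{equation}\label{eq:cap}
C(Q)=\mathbf 1^{\top}\Gamma_Q^{-1}\mathbf 1
=\min_{f=1\text{ on }Q}\Big[\sum_{uv\in E(T)}(f_u-f_v)^2+\sum_{v\in V(T)}f_v^2\Big]
\end{equation}
is the effective conductance between $Q$ and $t$ \cite{DS}. Indeed, if $f_v$ is the probability of capture from $v$, then $\mu=(\mathbf I+\mathbf L)f$ vanishes outside $Q$. So $f$ is the minimizer, $\Gamma_Q\mu_Q=\mathbf 1$, and $\sum_v f_v=\sum_v\mu_v=f^{\top}(\mathbf I+\mathbf L)f$.

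The next section proves that maximizing $C(Q)$ is NP-hard on trees of maximum degree $3$. For the theory of UME, this shows that hardness needs neither a difficult graph nor an artificial evader. It also applies elsewhere: $C(Q)$ is the total opinion in the model of \cite{GTT} with unit weights and zero internal opinions. The closest result on trees that we know is the NP-hardness of influence maximization under independent cascades on in-arborescences \cite{LZW}, a problem whose input includes numerical edge probabilities. Here all numbers have to be produced by the shape of the tree. Section 3 shows where the hardness stops, and what changes when weights are allowed.

\section{UME with one random walker on a tree is NP-hard}

The reduction is from Subset Sum with a prescribed number of items. Given positive integers $b_1,\dots,b_n$ with sum $S$, and positive integers $\tau\le S$ and $h\le n$, this asks whether some $h$ items sum to $\tau$. Ordinary Subset Sum \cite{CLRS} reduces to it: add $n$ zero items, increase all $2n$ items by $1$, and ask for $n$ items with sum $\tau+n$.

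The tree will have a few widely separated nodes that are worth interdicting. For such nodes $C(Q)$ is nearly a quadratic function of the placement. We first show how to set coefficients of that function with exponential precision. We then show that the quadratic functions available on a comb can express Subset Sum.

In this section all trees have maximum degree at most $3$, and all implied constants are absolute. Put $c(v)=C(\{v\})=1/\Gamma_{vv}$. The \emph{attenuation} from $u$ to $v$ is
\[
\theta(u,v)=\Gamma_{uv}/\Gamma_{uu},
\]
the probability that a walker started at $v$ visits $u$. It is multiplicative along the path from $u$ to $v$. For adjacent nodes put $\kappa(u,v)=1-\theta(u,v)$. The equations for $f$ and $\mu$ with $Q=\{u\}$ give
\begin{equation}\label{eq:rec}
\frac1{\theta(u,v)}=2+\sum_{v'\sim v,\ v'\ne u}\kappa(v,v'),
\qquad c(u)=1+\sum_{v\sim u}\kappa(u,v).
\end{equation}

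\medskip\noindent
Observation 1: on an edge, $\theta(u,v)$ lies in $[\frac14,\frac12]$ and depends only on the branch that starts with that edge. If the values $\theta(v,v')$ in (\ref{eq:rec}) change by at most $\delta$, then $\theta(u,v)$ changes by at most $\frac14\cdot2\delta$. Thus errors do not grow as they travel through the tree.

\medskip\noindent
Observation 2: call a path $v_0,\dots,v_k$ \emph{bare} if its interior nodes have degree $2$. Let $\rho=(3-\sqrt5)/2$, so that $\rho^{-1}+\rho=3$ and $\rho^{-1}-\rho=\sqrt5$. On a bare path put $\xi=1/\theta(v_{k-1},v_k)-1/\rho$, which lies in $[-0.62,1.39]$. Then
\begin{equation}\label{eq:bare}
\theta(v_0,v_k)=\frac{\rho^k}{1+\xi(1-\rho^{2k})/\sqrt5}=\Theta(\rho^k),
\qquad \theta(v_0,v_1)=\rho+O(\rho^{2k}).
\end{equation}
To see this, note that $g_i=1/\theta(v_{k-i},v_k)$ satisfies $g_0=1$, $g_1=\rho^{-1}+\xi$ and $g_{i+1}=3g_i-g_{i-1}$. Hence $g_i=\rho^{-i}+\xi(\rho^{-i}-\rho^i)/\sqrt5$.

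\medskip\noindent
Observation 3: induction in (\ref{eq:rec}) gives $\kappa(u,v)\le1/\sqrt2<0.708$ on every edge. Consequently $\kappa(u,v)<0.631$ if $v$ has degree at most $2$. In the other direction, $\kappa(u,v)\ge0.6$ if $v$ is not a leaf, and $\kappa(u,v)\ge0.6875$ if $v$ has two non-leaf neighbors besides $u$.

\medskip
An \emph{attenuator} is a path with pendant paths, called \emph{hairs}, attached at some interior nodes. It has a designated first and last node. It is \emph{installed with precision $p$} in a tree if it meets the rest of the tree only at these two nodes, and its last node has degree $2$ and starts a further bare path of at least $2p$ edges.

\begin{lem}\label{lem:att}
Given an integer $p\ge1$ and a number $0<\alpha\le2^{-80p^2}$, one can construct in time polynomial in $\log(1/\alpha)$ an attenuator with $O(\log(1/\alpha))$ nodes such that, whenever it is installed with precision $p$, the attenuation from its first node to its last is $\alpha(1+O(2^{-p}))$. The nodes carrying hairs are at distance at least $2p$ from each other and from the first node.
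\end{lem}

\begin{proof}
The edge into a hair with $i$ nodes has $\kappa=\kappa_i$, where $\kappa_1=\frac12$ and $\kappa_{i+1}=1-1/(2+\kappa_i)$. These numbers increase to $\kappa_\infty=1-\rho$. Put
\[
\gamma_i=\int_{\kappa_i}^{\kappa_\infty}\frac{ds}{\sqrt5+s}
=\ln\frac{\sqrt5+\kappa_\infty}{\sqrt5+\kappa_i}.
\]
The ratio $(\kappa_\infty-\kappa_i)/(\kappa_\infty-\kappa_{i+1})$ equals $(2+\kappa_\infty)(2+\kappa_i)\in[6.5,6.9]$, and the integrand varies by a factor below $1.05$. Hence $6\le\gamma_i/\gamma_{i+1}\le8$. Also $\gamma_1>1/24$.

Expand any $z\in[0,1)$ greedily in $\gamma_1,\dots,\gamma_p$. This uses $\gamma_1$ at most $23$ times and each other value at most $7$ times, and leaves a remainder below $\gamma_p$. Padding with copies of $\gamma_{2p}$ gives exactly $23p$ terms whose sum is $z+O(2^{-p})$.

A \emph{cell} is a bare path of $2p$ edges with a hair at its last node. The attenuator consists of $23p$ consecutive cells followed by a bare path of $k\ge1$ edges. Once it is installed, every cell is followed by a bare path of at least $2p$ edges. By (\ref{eq:rec}) and (\ref{eq:bare}), a cell whose hair has $i$ nodes has $\xi=\kappa_i+O(\rho^{4p})$. Its attenuation is therefore
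\[
\chi e^{\gamma_i}\big(1+O(\rho^{4p})\big),
\qquad\text{where }\chi=\frac{\rho^{2p}}{1+\kappa_\infty/\sqrt5}\ge2^{-3.2p}.
\]
The final bare path has $\xi=O(\rho^{4p})$ and attenuation $\rho^k(1+O(\rho^{4p}))$.

Since $\alpha\le\rho\chi^{23p}$ and $\ln(1/\rho)<1$, we can write $\alpha=\chi^{23p}\rho^ke^z$ with $k\ge1$ and $z\in[0,1)$. Choose the hairs according to the expansion of $z$ and multiply the attenuations. It suffices to compute $z$ and the $\gamma_i$ to $O(p)$ binary places.
\end{proof}

On a comb, the interaction of two teeth will have the form $w_jw_k\min(r_j,r_k)$. We can choose the $w_j$, but the rapidly increasing $r_j$ are forced on us. The next lemma cancels the $r_j$ by giving each item three teeth, with sensors either on the middle one or on both outer ones. Its last step, writing a squared linear form as a sum of ordered products, is familiar from half-product minimization \cite{BB}.

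Given the Subset Sum instance, put
\[
m=3n,\qquad R=256^m,\qquad \eta=\frac1{32mSR^3}.
\]

\begin{lem}\label{lem:quad}
Let $0=r_0<r_1<\dots<r_m\le R$ be rationals with consecutive differences at least $1$, and let $K_{jk}=\min(r_j,r_k)$ for $1\le j,k\le m$. In polynomial time one can find rationals $w_1,\dots,w_m\in[\frac1{2R},2]$ and $\lambda_0,\dots,\lambda_m$, with $\lambda_j=O(mR)$ for $j\ge1$, such that the minimum of
\begin{equation}\label{eq:F}
F(x)=\sum_{j\ne k}K_{jk}w_jw_kx_jx_k+\sum_{j=1}^m\lambda_jx_j+\lambda_0
\end{equation}
over $x\in\{0,1\}^m$ with $n+h$ ones is $0$ for a ``YES'' instance and at least $\eta^2$ for a ``NO'' instance.
\end{lem}

\begin{proof}
For item $i$ let $j=3i-1$. Set $w_j=1$ and solve
\[
w_{j-1}+w_{j+1}=1+\eta b_i,\qquad
r_{j-1}w_{j-1}+r_{j+1}w_{j+1}=r_j+\eta b_i .
\]
With $\eta$ replaced by $0$ both unknowns lie in $[1/R,1]$. The terms in $\eta$ move them by at most $\eta SR\le1/(2R)$, so they lie in the stated range.

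Let $\sigma_i=w_{j-1}e_{j-1}-e_j+w_{j+1}e_{j+1}$, where the $e_k$ are unit vectors. The two equations give
\begin{equation}\label{eq:sigma}
(K\sigma_i)_k=\eta b_ir_k\quad(k<j),\qquad (K\sigma_i)_k=\eta b_i\quad(k>j).
\end{equation}
The entries of $\sigma_{i'}$ sum to $\eta b_{i'}$, so $\sigma_{i'}^{\top}K\sigma_i=\eta^2b_ib_{i'}$ for $i<i'$.

For $x\in\{0,1\}^m$ put $y_i=1-x_{3i-1}$ and $s=\sum_kw_kx_ke_k-\sum_ie_{3i-1}$. Define
\[
F(x)=s^{\top}Ks+\sum_iy_i\big(\eta^2b_i^2-2\eta^2\tau b_i-\sigma_i^{\top}K\sigma_i\big)+\eta^2\tau^2 .
\]
Since $x_k^2=x_k$, this has the form (\ref{eq:F}) with linear coefficients $O(mR)$.

Write $s=\sum_iy_i\sigma_i+z$. In the triple of item $i$ we have $z_j=0$ and $z_{j\pm1}=w_{j\pm1}(x_{j\pm1}-y_i)$. Expanding gives
\[
F(x)=\eta^2\Big(\sum_ib_iy_i-\tau\Big)^2+z^{\top}Kz+2\sum_iy_i\,z^{\top}K\sigma_i .
\]
Suppose $z\ne0$. Its last nonzero coordinate shows that
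\[
z^{\top}Kz=\sum_{j=1}^m(r_j-r_{j-1})\Big(\sum_{k\ge j}z_k\Big)^2\ge\frac1{4R^2}.
\]
By (\ref{eq:sigma}), the last term of $F$ has absolute value at most $4m\eta SR=1/(8R^2)$. Hence $F(x)\ge1/(8R^2)\ge\eta^2$.

The vectors $x$ with $z=0$ are those with triples $(y_i,1-y_i,y_i)$, for arbitrary $y\in\{0,1\}^n$. Such a vector has $n+\sum_iy_i$ ones and $F(x)=\eta^2(\sum_ib_iy_i-\tau)^2$.
\end{proof}

\begin{thm}\label{thm:main}
Given an unweighted tree $T$ of maximum degree $3$, a budget $B$ and a rational $J_0$, it is NP-complete to decide whether $B$ sensors can capture the random walker on $T+t$ with probability at least $J_0$.
\end{thm}

\noindent\emph{Proof:} Membership in NP follows from (\ref{eq:cap}). Given a Subset Sum instance, let
\[
p=D\,(m+\lceil\log_2S\rceil),\qquad \ell=p^7,
\]
where $D$ is a sufficiently large absolute integer. The tree is built in steps 1--3.

\medskip\noindent
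Step 1: The comb. Take a path, the \emph{spine}, with nodes $o_1,\dots,o_m$ and one extra node between each consecutive pair. Attach a pendant path with $p$ nodes to each $o_j$, and call the result $T_0$. In $T_0$ compute the rationals
\[
\phi_j=\Gamma_{o_1o_j},\qquad r_j=\Gamma_{o_jo_j}/\phi_j^2 .
\]
For $j\le k$, multiplicativity gives $\theta(o_j,o_k)=\phi_k/\phi_j$, and so
\begin{equation}\label{eq:comb}
\Gamma_{o_jo_k}=r_j\phi_j\phi_k,\qquad
\frac{r_j}{r_{j+1}}=\theta(o_j,o_{j+1})\,\theta(o_{j+1},o_j)\in\Big[\frac1{256},\frac1{16}\Big].
\end{equation}
Also $r_1=c(o_1)\in[1,4]$ and $16^{-m}\le\phi_j\le1$. Thus Lemma \ref{lem:quad} applies, and it supplies $K$, $w$, $\lambda$ and $F$.

\medskip\noindent
Step 2: The sites and the quadratic terms. Replace the pendant path at $o_j$ by the following, in order.
\begin{enumerate}
\item[(a)] The attenuator of Lemma \ref{lem:att} with first node $o_j$, precision $p$ and $\alpha=2^{-81p^2}w_j/\phi_j$.
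\item[(b)] A bare path of $2\ell$ edges ending at a node $q_j$, called a \emph{site}.
\item[(c)] Two more neighbors of $q_j$, each carrying two pendant paths. Three of these four paths have $2$ edges. The fourth, the \emph{stub}, has $3\ell$ edges.
\end{enumerate}
Call this tree $T_1$, and let $c_j$ be the value of $c(q_j)$ in $T_1$. Part (c) is the same for all $j$. So the attenuation along (b) towards $q_j$ is a number $\theta_*=\Theta(\rho^{2\ell})$ independent of $j$. By (\ref{eq:bare}), applied to (b) in the opposite direction,
\begin{equation}\label{eq:equal}
c_j=c_1+O(\rho^{4\ell}).
\end{equation}

Passing from $T_0$ to $T_1$ changes $\theta$ on each edge leaving the spine by $O(2^{-p})$, again by (\ref{eq:bare}). By Observation 1, it changes each $\Gamma_{o_jo_k}$ by a factor $1+O(m2^{-p})$. For $j\ne k$, symmetry of $\Gamma$ and multiplicativity give $\Gamma_{q_jq_k}=\Gamma_{o_jo_k}\theta(o_j,q_j)\theta(o_k,q_k)$. Together with (\ref{eq:comb}) this yields
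\begin{equation}\label{eq:pair}
c(q_j)c(q_k)\Gamma_{q_jq_k}=\varepsilon K_{jk}w_jw_k\big(1+O(m2^{-p})\big),
\end{equation}
where
\[
\varepsilon=\big(2^{-81p^2}c_1\theta_*\big)^2=\Theta\big(2^{-162p^2}\rho^{4\ell}\big).
\]

\medskip\noindent
Step 3: The anchors and the linear terms. The differences in (\ref{eq:equal}) may be far larger than $\varepsilon$. We correct them by connecting each site to a node that will always receive a sensor. Extend the $j$th stub by the following, in order.
\begin{enumerate}
\item[(d)] An attenuator with precision $p^3$ and a value $\alpha_j$ chosen below.
\item[(e)] A bare path of $2p^3$ edges ending at a neighbor of a new node $q_j'$, called an \emph{anchor}.
\item[(f)] Two more neighbors of $q_j'$, and five pendant paths of $2$ edges that bring all three neighbors of $q_j'$ to degree $3$.
\end{enumerate}
This is the final tree $T$. On the first edge of each stub, directed outwards, $\theta=\rho+O(\rho^{6\ell})$ in both $T_1$ and $T$. By Observation 1, in $T$ we have
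\begin{equation}\label{eq:stable}
c(q_j)=c_j+O(\rho^{6\ell}).
\end{equation}
Equation (\ref{eq:pair}) also holds in $T$: its left side changes by a relative error $O(\rho^{6\ell})$ for each edge between $q_j$ and $q_k$, and the number of these edges is polynomial in $p$.

The interaction of a site with its anchor is
\begin{equation}\label{eq:H}
H_j=2c(q_j)c(q_j')\Gamma_{q_jq_j'}=2c(q_j')\,\theta(q_j,q_j')
=\zeta\alpha_j\big(1+O(2^{-p^3})\big),
\end{equation}
where $\zeta=\Theta(\rho^{3\ell+2p^3})$ depends neither on $j$ nor on the values $\alpha_k$. To check the last equality, take the factors in turn.
\begin{itemize}
\item The edge from $q_j$ towards its stub contributes a fixed constant up to $O(\rho^{6\ell})$.
\item The stub contributes $\rho^{3\ell}(1+O(\rho^{4p^3}))$, because (d) starts with a bare path of $2p^3$ edges.
\item The attenuator contributes $\alpha_j(1+O(2^{-p^3}))$.
\item The remaining path contributes a factor $\Theta(\rho^{2p^3})$ determined by (e) and (f).
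\item The value $c(q_j')$ is a fixed constant up to $O(\rho^{4p^3})$.
\end{itemize}
Dropping the error terms defines $\zeta$, so it can be computed in advance from (\ref{eq:rec}).

Now choose
\[
c_0=\min_j(c_j+\varepsilon\lambda_j)-\rho^{4\ell},\qquad
\alpha_j=(c_j+\varepsilon\lambda_j-c_0)/\zeta .
\]
By (\ref{eq:equal}) and the bound on $\lambda_j$, we have $\zeta\alpha_j=\Theta(\rho^{4\ell})$. Thus $\alpha_j=\Theta(\rho^{\ell-2p^3})\le2^{-80p^6}$, as Lemma \ref{lem:att} requires. Equations (\ref{eq:stable}) and (\ref{eq:H}) give
\begin{equation}\label{eq:lin}
c(q_j)-H_j=c_0-\varepsilon\lambda_j+O\big(\rho^{6\ell}+2^{-p^3}\rho^{4\ell}\big).
\end{equation}

The tree has $N=O(mp^7)$ nodes and maximum degree $3$. Put
\[
B=m+n+h,\qquad C_0=\sum_jc(q_j')+(n+h)c_0+\varepsilon\lambda_0,
\]
and take a rational $J_0$ such that $NJ_0$ is within $\varepsilon\eta^2/10$ of $C_0-\varepsilon\eta^2/2$. All the numbers are needed only to polynomially many bits, so the construction takes polynomial time.

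\begin{claim*}
Some set of at most $B$ nodes has $J(Q)\ge J_0$ iff the Subset Sum instance is a ``YES'' instance.
\end{claim*}

\noindent\emph{Justification:} Call $Q$ \emph{standard} if it consists of all $m$ anchors and $n+h$ sites. Let $x\in\{0,1\}^m$ indicate those sites.

For standard $Q$, the diagonal entries $1/c(v)$ of $\Gamma_Q$ lie in $[\frac14,1]$. By (\ref{eq:pair}) and (\ref{eq:H}), the entries between two sites, or between a site and its own anchor, are $O(\rho^{4\ell})$. By multiplicativity the other off-diagonal entries are $O(\rho^{8\ell})$. Expanding $\Gamma_Q^{-1}$ around its diagonal gives
\[
C(Q)=\sum_jc(q_j')+\sum_jx_j\big(c(q_j)-H_j\big)
-\sum_{j\ne k}x_jx_k\,c(q_j)c(q_k)\Gamma_{q_jq_k}+O(m^3\rho^{8\ell}).
\]
Substitute (\ref{eq:pair}) and (\ref{eq:lin}). The result is $C_0-\varepsilon F(x)$ with error
\[
O\big(m^3\rho^{6\ell}+m2^{-p^3}\rho^{4\ell}+\varepsilon m^3R\,2^{-p}\big)
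=O\big(\varepsilon m^3R\,2^{-p}\big).
\]
Since $m^3R/\eta^2=2^{O(m+\log S)}$, a large enough $D$ ensures
\begin{equation}\label{eq:final}
\big|C(Q)-C_0+\varepsilon F(x)\big|\le\varepsilon\eta^2/3 .
\end{equation}

It remains to show that every optimal set is standard. A node that is neither a site nor an anchor has degree at most $2$, or has at most one neighbor of degree $3$. Observation 3 therefore gives
\[
\begin{array}{rl}
c(v)\ge3.0625&\text{for anchors},\\
2.975\le c(v)\le3.047&\text{for sites},\\
c(v)\le2.970&\text{for all other nodes}.
\end{array}
\]
Let $\Sigma$ be the sum of the $B$ largest values of $c$. Since $m<B\le2m$, in any non-standard set of at most $B$ nodes we can add or exchange one node so as to raise $\sum_{v\in Q}c(v)$ by at least $0.005$. For such a set the union bound gives
\[
C(Q)\le\sum_{v\in Q}c(v)\le\Sigma-0.005 .
\]
A standard set has $C(Q)\ge\Sigma-O(m^3\rho^{4\ell})$ by the expansion above, (\ref{eq:equal}) and (\ref{eq:stable}). So the optimum is standard.

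By Lemma \ref{lem:quad} and (\ref{eq:final}), the optimum of $C$ is at least $C_0-\varepsilon\eta^2/3$ for a ``YES'' instance and at most $C_0-2\varepsilon\eta^2/3$ for a ``NO'' instance. The number $NJ_0$ lies strictly between these. This proves the claim and the theorem. \qed

\section{Paths are easy, trees are approximable, weighted stars are hard}

Unless P=NP, Theorem \ref{thm:main} cannot be extended to smaller degree, to networks that are trees even with the target included, or to hardness of approximation within any constant factor. The arguments are standard. Part (b) below is analogous to the path algorithm of \cite{JG}, and part (c) rounds quadratic forms in the way used for Gaussian fields in \cite{MS}.

\begin{thm}\label{thm:easy}
\emph{(a)} One-evader UME with perfect sensors is solvable in polynomial time if the whole network, including $t$, is a tree.

\emph{(b)} For the random walker on $T+t$, an optimal placement can be found in polynomial time if $T$ is a path.

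\emph{(c)} For the random walker on $T+t$, with $T$ any tree and $0<\delta<1$, a placement achieving at least $1-\delta$ times the optimum can be found in time polynomial in $N$ and $1/\delta$.
\end{thm}

\begin{proof}
(a) The evader stays in one branch at $t$ until he reaches $t$, and one sensor next to $t$ closes that branch completely. Close the $B$ branches through which he is most likely to arrive.

(b) A walker who starts between consecutive sensors is affected only by those two. So $C(Q)$ is $|Q|$ plus one term for each gap, including the two end gaps, and each term depends only on the ends of its gap. Use dynamic programming over the last sensor and the number of sensors placed.

(c) Root the tree. Consider a node $v$, some of its child branches, and a placement inside them. Let $e(y)$ be the least contribution of these branches to the minimum in (\ref{eq:cap}), including their edges to $v$, given $f_v=y$. Then
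\[
e(y)=\alpha y^2+\beta(1-y)^2+\gamma\qquad\text{with }\alpha,\beta,\gamma\ge0 .
\]
Indeed, merging branches adds their triples. If all child branches of $v$ together have triple $(\alpha,\beta,\gamma)$, then the branch at $v$, seen from its parent, has triple
\[
(0,\,1,\,\alpha+\gamma+1)\qquad\text{or}\qquad
\Big(\frac{\alpha+1}s,\ \frac\beta s,\ \gamma+\frac{(\alpha+1)\beta}s\Big),
\quad s=\alpha+\beta+2,
\]
according as $v$ has a sensor or not. At the root, $C(Q)$ is $1+e(1)$ or $\min_y(y^2+e(y))$ in the same two cases.

A single branch has $\alpha+\beta\le1$, so $s\le N+1$, and every nonzero coordinate lies in $[(N+1)^{-N},N]$. The coordinates have polynomial bit length, since they come from a Schur complement of an integer matrix with entries of size at most $N$.

Divide this range into intervals of ratio $1+\delta/(2N)$, and treat $0$ separately. This sorts the triples into polynomially many classes. Work upwards, merging one branch at a time. After each operation keep one placement for each class and each number of sensors. Replacing part of a placement by the one kept in its class divides $e$ pointwise, and hence $C$, by at most $1+\delta/(2N)$. There are at most $2N$ operations, and $(1+\delta/(2N))^{-2N}\ge1-\delta$.
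\end{proof}

The reduction in Section 2 increases the instance size by a large polynomial. With edge weights this can be avoided. The \emph{weighted walker} chooses each edge with probability proportional to its weight, and starts at $v$ with probability proportional to the weight of $(v,t)$. Then $J(Q)$ is the weighted form of the minimum in (\ref{eq:cap}) divided by the total weight at $t$.

The Exponential Time Hypothesis has recently been refuted, so we use the Satisfiability Hypothesis of Stearns and Hunt (see \cite{SH} for both). It states that for no $\delta>0$ can CNF satisfiability on inputs of length $L$ be decided in deterministic time $O(2^{L^{1-\delta}})$.

\begin{thm}\label{thm:star}
For the weighted walker on $T+t$, where $T$ is a star with $N$ nodes and the weights are rationals given in binary, UME is NP-hard. Under the Satisfiability Hypothesis, for no $\delta>0$ can it be solved deterministically in time $2^{O(N^{1-\delta})}$ times a polynomial in the input length.
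\end{thm}

\begin{proof}
Given a Subset Sum instance as in Section 2, take a center $o$, leaves $1,\dots,n$ and budget $B=h$. Put $y_*=\tau/(4S)$ and $\beta_i=b_i/(8S)$. Give the edges $(o,i)$ and $(i,t)$ the weights
\[
u_i=\beta_i(1+\beta_iy_*)\qquad\text{and}\qquad v_i=(1+\beta_iy_*)^2-u_i ,
\]
and give $(o,t)$ the weight $\frac12-\sum_iu_iv_i/(u_i+v_i)$. All weights are positive because $\sum_iu_i<\frac14$.

Fix $f_o=y$. Without a sensor, leaf $i$ contributes $y^2u_iv_i/(u_i+v_i)$ to the minimum. With a sensor it contributes $v_i+u_i(1-y)^2$, which is larger by $(1-\beta_i(y-y_*))^2$. So for a set $Q$ of leaves,
\[
C(Q)=\min_y\Big[\frac{y^2}2+\sum_{i\in Q}\big(1-\beta_i(y-y_*)\big)^2\Big].
\]
The bracket is strictly convex. At $y_*$ its value is $y_*^2/2+|Q|$ and its derivative is $(\tau-\sum_{i\in Q}b_i)/(4S)$. Hence a set of at most $h$ leaves has $C(Q)\ge y_*^2/2+h$ iff it consists of $h$ items summing to $\tau$. A sensor at $o$ forces $y=1$ and gives $C(Q)\le\frac12+(h-1)$, which is too small.

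The textbook reductions \cite{CLRS} turn a CNF formula of length $L$ into a Subset Sum instance with $O(L)$ items. Thus $N=O(L)$, which gives the time bound.
\end{proof}

\section{Discussion}

Theorem \ref{thm:main} holds with (1) one evader, (2) perfect sensors of equal cost, (3) a uniform source distribution and uniform transition probabilities, and (4) a network that, apart from the target, is an unweighted tree of maximum degree $3$. Of the restrictions listed in \cite{GA} it gives up only the non-retreating property, since the walker may revisit nodes. It also asks about a threshold below $1$. This is unavoidable unless P=NP, because certain capture of one evader is a minimum cut problem \cite{JG}.

The hardness comes from exponentially small differences between placements, and by Theorem \ref{thm:easy}(c) a polynomially small error makes the problem tractable. For exact solution with weights, Theorem \ref{thm:star} shows that the exponent in the $2^N$ cost of exhaustive search cannot be lowered to $N^{1-\delta}$ under the Satisfiability Hypothesis. We do not know whether the same bound holds for unweighted trees, or whether Theorem \ref{thm:main} extends to caterpillars.

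\end{document}
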